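# Exact Confidence Bounds for the Three-Cornered Hat: An upper bound at 2 degrees of freedom, and no monotone lower bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** The stability of one clock can be estimated from the pairwise comparisons of three clocks, but the confidence bounds in use are approximate or Bayesian. This paper asks whether a bound can be exact, i.e. fail with one prescribed probability whatever the three true stabilities. We work in the Gaussian (Wishart) model with $\nu$ Equivalent Degrees of Freedom (EDF). The direct problem provides a conservation law for the density of the estimates. The inverse problem then has different answers at the two ends of the error bar. At any confidence level above 50 % and for any $\nu\ge1$, no exact lower bound is a nondecreasing function of the Groslambert estimate. With 1 EDF, no exact non-randomized upper bound exists at these levels either. On the other hand, we construct an exact, monotone, non-randomized upper bound for 2 EDF at every level from 95 %, for 3 EDF at every level from 99.5 %, and for each $\nu\ge2$ beyond an explicit level depending on $\nu$.

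## I. Introduction

The three-cornered hat of Gray and Allan [1] and the Groslambert Covariance (GCov) [2] separate the variances of three independent clocks by using only their differences. Statisticians know the same estimates from the work of Grubbs [3]. Ekstrom and Koppang gave approximate error bars for them [4]. Vernotte and Lantz obtained the law of each estimate and proposed Bayesian intervals [5], whose 97.5 % bound they found much too low at 1 and 2 EDF. The KLTS method [6] then removed the Gaussian approximation responsible for this defect.

However, these Bayesian intervals are validated by drawing the true variances from the prior. Such a test does not give the failure rate for the three clocks of a given laboratory. In statistical terms, one needs a bound on the covariance of a bivariate normal law. Conservative intervals go back to Thompson [7]. Berger and Sun obtain exact bounds for several functions of the covariance matrix, but not for the covariance itself [8], which also falls outside the exact ratio pivots recently classified by Tamano [9]. For the neighboring problem of a difference of two variances with independent estimates, Green expanded a hypothetical exact bound in series [10], and Healy reached exactness by randomization [11]. To our knowledge, the existence of exact non-randomized bounds for one clock has not been examined.

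This paper examines it. After stating the problem, we derive the joint law of the estimates (direct problem). We then show that a monotone lower bound of level above 50 % is never exact, and we construct exact upper bounds for $\nu\ge2$ at the levels satisfying condition (9) below (inverse problem). These levels include the 97.5 % bound at 2 EDF. The idea of excluding exact tests by continuation to complex parameters is due to Linnik [12]. The completeness and group-averaging arguments are classical [13].

## II. Statement of the problem

### A. Clock comparison

As in [5], let $z_A,z_B,z_C$ be the normalized frequency increments of three independent clocks. They are centered Gaussian variables with Allan variances $\sigma_A^2,\sigma_B^2,\sigma_C^2$. The elementary estimates $\hat\sigma_{AB}^2,\hat\sigma_{BC}^2,\hat\sigma_{CA}^2$ are the mean squares of their differences, and the final estimate for clock $A$ is
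$$\hat\sigma_A^2=\tfrac12\left(\hat\sigma_{AB}^2-\hat\sigma_{BC}^2+\hat\sigma_{CA}^2\right).$$
It coincides with the GCov estimate, the mean of $(z_A-z_B)(z_A-z_C)$. Let
$$S=\nu\begin{pmatrix}\hat\sigma_{AB}^2&\hat\sigma_A^2\\ \hat\sigma_A^2&\hat\sigma_{CA}^2\end{pmatrix},\qquad 
\Sigma=\begin{pmatrix}\sigma_A^2+\sigma_B^2&\sigma_A^2\\ \sigma_A^2&\sigma_A^2+\sigma_C^2\end{pmatrix}.$$

We assume throughout that $S$ follows the Wishart law with matrix $\Sigma$ and $\nu$ degrees of freedom, where $\nu\ge1$ is real. This holds exactly for $\nu$ independent measurements. For correlated measurements it is the usual EDF approximation.

### B. Definition of the problem

A **bound** is a measurable function $T$ of $S$. It is **exact of order** $\gamma\in(0,1)$ if
$$\Pr(\sigma_A^2<T)=\gamma\qquad\text{for all }\sigma_A^2,\sigma_B^2,\sigma_C^2>0 .$$
For $\alpha<1/2$, a lower bound of level $1-\alpha$ has order $\alpha$, and an upper bound of level $1-\alpha$ has order $1-\alpha$.

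A bound is **monotone** if it does not decrease when $\hat\sigma_A^2$ increases with $\hat\sigma_{AB}^2$ and $\hat\sigma_{CA}^2$ fixed.

## III. Direct problem

### A. Joint law of the estimates

Let us define
$$r=\frac{\hat\sigma_A^2}{\hat\sigma_{AB}\hat\sigma_{CA}},\qquad 
\hat u=\frac\nu4\hat\sigma_{AB}\hat\sigma_{CA}(1+r),\qquad 
\hat w=\frac\nu4\hat\sigma_{AB}\hat\sigma_{CA}(1-r),$$
and the reduced variables
$$u=\frac{\hat u}{\sigma_A^2},\quad w=\frac{\hat w}{\sigma_A^2},\quad g=u+w,\quad x=u-w,\quad \xi=\log\frac{\hat\sigma_{AB}}{\hat\sigma_{CA}} .$$
Thus $r=x/g$. The corresponding parameters are
$$n=\frac{\nu-1}2,\quad \theta=\frac{2\sigma_A^4}{\det\Sigma},\quad \eta=\sqrt{\theta^2+2\theta},\quad \xi_0=\frac12\log\frac{\Sigma_{11}}{\Sigma_{22}} .$$

For $\nu>1$, the density of $S$ is proportional to $(\det\Sigma)^{-\nu/2}(\det S)^{n-1}\exp(-\frac12\operatorname{tr}\Sigma^{-1}S)$. The density of $(u,w,\xi)$ is therefore
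$$\tfrac12C\,\theta^{\nu/2}(uw)^{n-1}g\,e^{\theta x-\eta g\cosh(\xi-\xi_0)},\qquad u,w>0,\tag1$$
where $C$ depends only on $\nu$. Integration over $\xi$ leaves
$$f_\theta(u,w)=C\,\theta^{\nu/2}(uw)^{n-1}g\,K_0(\eta g)\,e^{\theta x},\tag2$$
where $K_j$ denotes the modified Bessel function of the second kind. The clocks enter (2) only through $\theta$.

### B. A conservation law

Let $b_\pm(g)=1\pm1/(2g)$ and
$$V^\theta(u,w)=gK_1(\eta g)\,e^{\theta x}.$$
Subscripts on $V$ denote partial derivatives.

**P1.** *Let $\nu>1$. The function $V=V^\theta$ satisfies*
$$V_{uw}=b_+V_u-b_-V_w,\tag3$$
$$\frac{\partial f_\theta}{\partial\theta}=-\frac{C\theta^{\nu/2-1}}{2\eta}\Big[\partial_u\big(u^nw^{n-1}V_u\big)+\partial_w\big(u^{n-1}w^nV_w\big)\Big].\tag4$$

Demonstration: In the variables $(g,x)$ we have
$$V_x=\theta V,\qquad V_g=-\eta gK_0(\eta g)e^{\theta x},\qquad V_{gg}=V_g/g+\eta^2V.$$
Equation (3) reads $V_{gg}-V_{xx}=2V_x+V_g/g$, which is the relation $\eta^2=\theta^2+2\theta$. The bracket of (4) equals
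$$(uw)^{n-1}\big[2nV_g+g(V_{gg}+V_{xx})+2xV_{gx}\big]
=-2\theta\eta\,(uw)^{n-1}g\,e^{\theta x}\Big[\Big(\frac\nu{2\theta}+x\Big)K_0-\frac{\theta+1}\eta gK_1\Big].$$
Since $d\eta/d\theta=(\theta+1)/\eta$, comparison with the derivative of (2) gives (4). ∎

### C. Case of a perfect clock

Let $\Pr_0$ denote the probability when $\sigma_A^2=0$. In this case $\hat\sigma_{AB}^2$, $\hat\sigma_{CA}^2$ and $r$ are independent. The first two are scaled $\chi^2_\nu$ variables. The density of $r$ is proportional to $(1-r^2)^{n-1}$ if $\nu>1$, and $r=\pm1$ with equal probabilities if $\nu=1$.

**P2.** *If $T$ is exact of order $\gamma$, then $\Pr_0(T>0\mid\hat\sigma_{AB}^2,\hat\sigma_{CA}^2)=\gamma$ almost everywhere.*

Demonstration: As $\sigma_A^2\to0$, the law of $S$ converges in total variation, by Scheffé's lemma. Hence $\Pr_0(T>0)=\gamma$ for all $\sigma_B^2,\sigma_C^2>0$. The conditional probability does not depend on these two parameters. Its mean against every product of two scaled $\chi_\nu^2$ laws is $\gamma$, so it equals $\gamma$ by uniqueness of the Laplace transform. ∎

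## IV. Inverse problem

### A. Bounds that cannot be exact

#### 1) Case of 1 EDF

**P3.** *For $\nu=1$, there is no exact bound of order $\gamma\ne1/2$.*

Demonstration: Since $r=\pm1$, the conditional probability in P2 can only be $0$, $1/2$ or $1$. ∎

#### 2) Case of several EDF

**P4 (no exact lower bound).** *Let $\nu>1$.*

*(a) Let $r_0\in(0,1)$. A bound which is almost surely nonpositive when $r<r_0$ is not exact, of any order. This remains true if it may also use an independent random number.*

*(b) No monotone bound is exact of order $\gamma<1/2$.*

Demonstration: For a monotone bound, the values of $r$ giving $T>0$ form an interval ending at $1$. If the bound is exact of order $\gamma<1/2$, P2 shows that this interval starts at the $(1-\gamma)$-fractile of $r$, which is positive. Thus (b) follows from (a).

To prove (a), suppose that $T$ is exact of order $\gamma$. Fix $\sigma_A^2>0$ and set $\phi(u,w,\xi)=\Pr(T>\sigma_A^2\mid S)$. This function vanishes for $x<r_0g$.

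*– Removal of $\xi$.* The mean of $\phi$ under (1) is real-analytic in $(\theta,\xi_0)\in(0,\infty)\times\mathbb R$. It equals $\gamma$ on the open set reached by positive $\sigma_B^2,\sigma_C^2$, hence everywhere. Let
$$\phi_L(u,w)=\frac1{2L}\int_{-L}^L\phi(u,w,\xi_0)\,d\xi_0 .$$
The average of $\phi(u,w,\xi+\xi_0)$ over $|\xi_0|\le L$ differs from $\phi_L$ by at most $\min(1,|\xi|/L)$. Therefore $\iint\phi_Lf_\theta\to\gamma$ for every $\theta$. A weak-\* limit point $\bar\phi$ of the $\phi_L$ takes values in $[0,1]$, vanishes for $x<r_0g$, and satisfies
$$F(\theta,\eta):=C\iint\bar\phi\,(uw)^{n-1}g\,K_0(\eta g)\,e^{\theta x}\,du\,dw=\gamma\,\theta^{-\nu/2}\tag5$$
for $\theta>0$ and $\eta=\sqrt{\theta^2+2\theta}$.

*– Continuation in $\theta$.* On the cut plane, $|K_0(z)|$ is at most a constant times $(1+|\log|z||)e^{-\operatorname{Re}z}$. Since $r_0g\le x\le g$ on the support of $\bar\phi$, the function $F$ is holomorphic in two variables on the set
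$$\eta\notin(-\infty,0],\qquad \operatorname{Re}\eta>\max(\operatorname{Re}\theta,\;r_0\operatorname{Re}\theta).$$

Let $\theta$ follow the polygonal path
$$1\;\to\; i\;\to\;-2-i\;\to\;-3\;\to\;-\infty .$$
Along it, $\theta^2+2\theta$ is nonzero, and its imaginary part $2(1+\operatorname{Re}\theta)\operatorname{Im}\theta$ is nonnegative. Its square root $\eta$ thus stays in the closed first quadrant.

On the first segment,
$$2(\operatorname{Re}\eta)^2=|\theta||\theta+2|+\operatorname{Re}[\theta(\theta+2)]\ge2\operatorname{Re}\theta\,(\operatorname{Re}\theta+2),$$
and $\operatorname{Re}\eta>0$ at $\theta=i$. On the rest of the path, $\operatorname{Re}\theta<0\le\operatorname{Re}\eta$. The whole path therefore lies in the domain of $F$, and (5) continues along it.

*– Contradiction.* For real $\theta\le-3$, we have $\eta>0$, and $e^{\theta x}\le1$ on the support of $\bar\phi$. By homogeneity,
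$$\gamma|\theta|^{-\nu/2}\le C\iint(uw)^{n-1}g\,K_0(\eta g)\,du\,dw=C'\eta^{-\nu},$$
with $C'<\infty$. This fails as $\theta\to-\infty$, because $\eta\sim|\theta|$. ∎

In particular, no prior can make the 2.5 % posterior fractile both monotone and exact.

### B. An exact upper bound

#### 1) Principle of the method

From now on $\nu\ge2$, so that $n\ge1/2$. We look for a curve $u=H(w)$ such that $\Pr(u<H(w))=\alpha$ for every $\theta$. By (4), the flux through this curve must vanish. Moreover, $H(w)/w$ must decrease if the accepted values of $\sigma_A^2$ are to form an interval.

Let $q$ be the $\alpha$-fractile of $\chi^2_\nu$ and let $\varepsilon=q/2$. We start from $H(0)=\varepsilon$ and denote by $t$ the current abscissa of the curve. Let
$$y(t)=\frac{tH'(t)}{H(t)},\qquad \mu(t)=H(t)^n\,t^{n-1}\sqrt{H(t)+t}\;e^{t-H(t)},$$
$$\mathcal L_tf(w)=H'(w)\,b_+(H(w)+t)\int_0^wb_-(H(w')+t)f(w')\,dw' .$$
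The curve is computed together with an auxiliary function $\psi(w,t)$, $0<w\le t$, from
$$\partial_t\psi=-\mathcal L_t\psi,\qquad\psi(t,t)=\mu(t),\tag6$$
$$y(t)\,\mu(t)=\int_0^tb_-(H(w)+t)\,\psi(w,t)\,dw.\tag7$$
This system does not contain $\theta$. It gives the slope at $t$ from the part of the curve already drawn.

#### 2) Properties of the curve

**P5.** *Let $(H,\psi)$ solve (6)–(7) on $[0,t]$, and let $V$ be a smooth solution of (3) for $g>0$. With $X=g^{-1/2}e^{x}V_u$,*
$$\int_0^tH^nw^{n-1}\,(V_u-yV_w)\big|_{u=H(w)}\,dw=\int_0^tX(H(w),t)\,\psi(w,t)\,dw.\tag8$$

Demonstration: Let $Y=g^{-1/2}e^xV_w$. Equation (3) gives $Y_u=b_+X$ and $X_w=-b_-Y$. By (6), the derivative of the right side of (8) is
$$\mu X(H(t),t)-\int_0^tb_-Y\psi\,dw-\int_0^t\frac{dY(H(w),t)}{dw}\left(\int_0^wb_-\psi\,dw'\right)dw .$$
Integrating the last term by parts and using (7) leaves $\mu\,(X-yY)$ at the point $(H(t),t)$. This is the derivative of the left side, and both sides vanish at $t=0$. ∎

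The main difficulty is to show that the curve continues to infinity and never becomes tangent to a ray from the origin.

**P6.** *Let $\nu\ge2$, and suppose that*
$$q\le0.104\qquad\text{and}\qquad q\,\exp\left(-\frac1{\nu-1}\int_q^1\frac{(1-v)^2}{v}\,dv\right)\le0.04 .\tag9$$
*Then (6)–(7) has a solution on $[0,\infty)$ with $H$ positive and continuously differentiable. It satisfies $y<1$ and $H'>-1$ for $t>0$. For $t\ge3$, we also have $\int_0^t|\psi|\,dw\le1.7\,\mu(t)$ and $\max_{w\le t}H(w)\le\max(\varepsilon,H(t))$.*

The demonstration is given in the Appendix.

The left sides of (9) increase with $q$, and hence with $\alpha$. The condition therefore holds in the following cases.

| EDF | Level $1-\alpha$ | $q$ | Second left side of (9) |
|---|---|---|---|
| $2$ | $\ge95\,\%$ | $\le0.1026$ | $\le0.0387$ |
| $3$ | $\ge99.5\,\%$ | $\le0.0718$ | $\le0.0380$ |
| any $\nu\ge2$ | $\ge\Pr(\chi^2_\nu>0.04)$ | $\le0.04$ | $\le0.04$ |

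#### 3) Algorithm

Since $y<1$, the ratio $H(t)/t$ decreases strictly from $+\infty$ to a limit $\kappa\ge0$. The bound $U$ is obtained in four steps.

- S1: Compute $\hat u$ and $\hat w$ from the estimates.
- S2: If $\hat u/\hat w\le\kappa$, return $U=0$.
- S3: Otherwise, integrate (6)–(7) up to the abscissa $t_*$ where $H(t_*)/t_*=\hat u/\hat w$.
- S4: Return $U=\hat w/t_*$.

The curve depends only on $\nu$ and $\alpha$, so the same curve serves for the three clocks.

#### 4) Exactness

**P7 (exact upper bound).** *If $\nu\ge2$ and (9) holds, then $U$ is monotone and*
$$\Pr(\sigma_A^2<U)=1-\alpha\qquad\text{for all }\sigma_A^2,\sigma_B^2,\sigma_C^2>0 .$$
*Moreover, $\kappa$ is the $\alpha$-fractile of the Fisher law $F(\nu-1,\nu-1)$.*

Demonstration: For any $a>0$, the construction gives
$$a<U\iff\hat u/a>H(\hat w/a).\tag{10}$$
Increasing $\hat\sigma_A^2$ raises $\hat u$ and lowers $\hat w$ by the same amount. Since $H'>-1$, this preserves (10), so $U$ is monotone.

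By (10), the failure probability is $p(\theta)=\iint_{u<H(w)}f_\theta$. We differentiate it, use (4), and apply the divergence theorem. The flux through the axes vanishes because of the factors $u^n$ and $w^n$. The origin contributes nothing since $\nabla V^\theta$ is bounded there, and the field decays exponentially at infinity since $\eta>\theta$. Thus $p'(\theta)$ is a multiple of the limit, as $t\to\infty$, of the left side of (8) with $V=V^\theta$.

For $t\ge3$, and up to polynomial factors, $|X(u,t)|$ is bounded by $e^{u-t-(\eta+\theta)t}$ and $\mu(t)$ by $e^{t-H(t)}$. By P6, the right side of (8) is then at most a polynomial times $e^{-(\eta+\theta)t}$. Hence $p'(\theta)=0$.

To find the constant value of $p$, let $\sigma_B^2,\sigma_C^2\to0$. Then $(u,w)$ converges in law to $(\chi^2_\nu/2,\,0)$, so that $p=\Pr(\chi_\nu^2<2H(0))=\alpha$.

Finally, P2 gives $\Pr_0(\hat u/\hat w\le\kappa)=\alpha$, and $\hat u/\hat w=(1+r)/(1-r)$ follows the law $F(\nu-1,\nu-1)$ under $\Pr_0$. ∎

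The outcome $U=0$ counts as a failure, so its probability is at most $\alpha$. It corresponds to a significantly negative estimate. By P2, every exact bound must sometimes be nonpositive.

The demonstration uses only the Wishart law and the equality $\Sigma_{12}=\sigma_A^2$. Property P7 therefore applies to any positive covariance of a bivariate normal law. In particular, it covers GCov with independent Gaussian counter noises, provided that the matrix $S$ of the two measured channels remains Wishart.

## V. Conclusion

In the Wishart model, the two ends of a three-cornered hat error bar behave differently. A monotone lower bound of level above 50 % is never exact, however many measurements are taken. Consequently, no interval with a monotone lower end can have two exact and equal tails. An exact upper bound of level above 50 % is impossible with 1 EDF, but one exists for every $\nu\ge2$ under condition (9). This includes the 95 % and 97.5 % bounds at 2 EDF. Its computation needs neither a prior nor random draws.

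Condition (9) is sufficient, and we do not claim that it is necessary. Existence at 95 % for $\nu\ge3$ is not proved here, nor is any optimality of $U$. The system (6)–(7) is defined in these cases too, and what is missing is the control of its solution up to infinity.

## Appendix: Demonstration of P6

### A-1. Local solution and notation

Write $\psi=w^{n-1}\chi$. For a trial continuous slope $H'$, (6) is a linear Volterra equation for $\chi$. Its solution is continuous on the closed triangle $0\le w\le t$, and (7) then returns a new slope.

On a short interval $[0,\delta]$, take the trial slopes within distance 1 of $\varepsilon b_-(\varepsilon)/n$. The new slope is within $O(\delta)$ of this value. A change of the trial slope changes $H$, $\chi$ and the new slope by $O(\delta)$ times its supremum norm. The map is therefore a contraction for small $\delta$.

The same argument restarts at any later abscissa, with a step controlled by bounds on $t$, $H$, $1/H$, $H'$ and $\chi$. On a bounded interval, a bound on $y$ provides these bounds, by Gronwall's inequality for $\chi$. Hence the solution continues as long as $y$ stays bounded.

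From now on, $H$ without argument means $H(t)$. We set
$$g=H+t,\qquad\lambda=H/t,\qquad s=1-y,\qquad t_1=\tfrac12-\varepsilon\ge0.448,$$
$$\ell(w,t)=\int_w^t|H'|,\qquad I(w,t)=\int_0^w\psi(w',t)\,dw',\qquad m(t)=\frac{I(t,t)}{\mu(t)} .$$
Then $H'=\lambda y$ and $\lambda'=-\lambda s/t$. Moreover,
$$\frac{\mu'}\mu=1-\lambda y+\frac{n(1+y)-1/2}{t}-\frac{\lambda s}{2g},\tag{11}$$
which is at least $1-\lambda$ when $0\le y\le1$ and $t\ge1/2$.

With $u=H(w)$ and $u'=H(w')$, the kernel of $\mathcal L_t$ is $H'(w)\,c$, where
$$c=b_+(u+t)\,b_-(u'+t)=1+\frac{2(u'-u)-1}{4(u+t)(u'+t)} .\tag{12}$$

On $[0,3]$ we argue by continuity. We assume that, up to the current abscissa,
$$\psi\ge0,\qquad\text{and for }t\ge t_1:\quad m\le1.11,\quad H\le0.07 .\tag{13}$$
Sections A-2 and A-3 deduce from this that $|y|\le1$ and $\psi(w,t)\ge0.4\,\mu(w)$, and, for $t\ge t_1$, that $m\le1.104$ and $H\le0.064$. The ratio $\psi(w,t)/\mu(w)$ is continuous on the closed triangle and equals 1 on its diagonal. It follows that the solution exists and satisfies (13) on all of $[0,3]$.

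### A-2. The decreasing part: $0\le t\le t_1$

We have $H'(0)<0$. As long as $H$ has been decreasing, $b_-(H(w)+t)<0$ for $0<w\le t$, and (7) gives $H'(t)<0$. Thus $H$ decreases on this whole part, and $\partial_t\psi\le0$ by (6).

*– Bound on the slope.* The function $V=e^{-2x}$ solves (3). Let
$$x(w)=H(w)-w,\qquad\Delta(w)=(wH(w))^n,\qquad\omega(w,t)=\sqrt{\frac{H(t)+t}{H(w)+t}}\;e^{H(t)-H(w)}\le1 .$$
Applying P5 to this $V$ gives
$$J(t):=\frac1\mu\int_0^t\omega\psi\,dw=\frac tn\cdot\frac{\int_0^te^{-2x}\,d\Delta}{e^{-2x(t)}\Delta(t)} .\tag{14}$$
Since $e^{-2x}$ increases, an integration by parts shows that the last fraction is at most 1. Hence $J\le t/n\le2t$. We also have $|b_-(H(w)+t)|\le\omega/(2g)$, so (7) gives
$$|y|\le\frac J{2g}\le\frac tg,\qquad|H'|\le\frac Hg .\tag{15}$$

*– Positivity of $\psi$.* Fix $w$, and let $u=H(w)$. For $w'\le w\le t$, we have $u'\ge u$ and
$$|c|=\frac{[1+2(u+t)][1-2(u'+t)]}{4(u+t)(u'+t)}\le\frac{e^{u-u'}}{4(u+t)^{3/2}(u'+w)^{1/2}}=\frac{\omega(w',w)}{4(u+t)^{3/2}(u+w)^{1/2}} .$$
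We integrate (6) from $w$ to $t$, using $\psi(w',t)\le\psi(w',w)$ and then (15):
$$1-\frac{\psi(w,t)}{\mu(w)}\le\frac{|H'(w)|\,J(w)}{2(u+w)}\le\frac{uw}{(u+w)^2}\le\frac14 .\tag{16}$$

*– State at $t_1$.* Since $\omega\ge e^{-\varepsilon}\sqrt{g/(\varepsilon+t)}$, we have $m\le2te^\varepsilon\sqrt{(\varepsilon+t)/g}$. With (15) and $(\varepsilon+t)/g\le\varepsilon/H$, this yields
$$|H'|\,m\le2\varepsilon e^\varepsilon\le0.11,\qquad m(t_1)\le e^\varepsilon\sqrt{1-2\varepsilon}\le1 .\tag{17}$$

By (15), $y\ge-1$, so $\Delta$ is nondecreasing. With $v=2(t+\varepsilon)$, (14) then gives
$$m\ge J\ge\frac tn\,e^{-v}\ge\frac tn(1-v).$$
Since $|b_-(H(w)+t)|\ge(1-v)/v$, (7) gives $-H'/H\ge(1-v)^2/(nv)$. Integrating up to $t_1$ and using (9), we obtain
$$H(t_1)\le0.02 .\tag{18}$$

### A-3. The turning part: $t_1\le t\le3$

Under (13), we have $|c|\le1$ and $|b_-|\le0.838$, so that $|y|\le1.11\times0.838<1$. Hence $\lambda$ decreases, and $\lambda\le0.045$ by (18).

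*– Up to $t=1/2$.* Here $|b_-|\le0.123$ and $|y|\le0.14$. Thus $\ell(t_1,1/2)\le0.0004$, which gives
$$H(1/2)\le0.0204,\qquad\lambda(1/2)\le0.041,\qquad\ell(0,1/2)\le0.053 .$$
By (6),
$$\partial_tI(w,t)\le0.053\,I(w,t).\tag{19}$$
Equation (11) gives $\mu'/\mu\ge0.77$. Therefore $m'\le1$, and $m\le1.052$ by (17).

*– From $t=1/2$ to $t=3$.* Now $b_->0$, $c>0$ and $y>0$. Only the abscissas $w<1/2$ can have $H'(w)<0$, so (19) remains true. Since $\mu'/\mu\ge0.959$, we get $m'\le1-0.906\,m$, and thus $m\le1.104$.

By (7) and (13),
$$\log\frac{H(t)}{H(1/2)}\le1.11\int_{1/2}^3\left(1-\frac1{2(v+0.07)}\right)\frac{dv}v<\log3.11 .$$
Hence $H\le0.064$ and $\lambda(3)\le0.022$. Adding the variations of $H$ on the three intervals,
$$\ell(0,3)\le\varepsilon-H(t_1)+0.0004+2.11\,[H(t_1)+0.0004]\le0.08 .\tag{20}$$

*– Positivity of $\psi$.* Let $t_w=\max(w,t_1)$. By (6) and (19),
$$|\psi(w,t)-\psi(w,t_w)|\le3|H'(w)|\,I(w,t_w)\le3|H'(w)|\,m(w)\,\mu(w)\le0.33\,\mu(w).$$
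The last step uses (17) for $w\le t_1$ and $\lambda\le0.045$ for $w>t_1$. Together with (16), this gives $\psi\ge0.4\,\mu(w)$ and completes the continuity argument on $[0,3]$.

### A-4. The unbounded part: $t\ge3$

Here $\psi$ may change sign. We show that the inequalities
$$0<s<\min(1,\,6n/t)\tag{21}$$
persist. They hold at $t=3$. As long as they hold, $H$ increases, $\lambda\le0.022$, $\mu'/\mu\ge0.978$, and $H(w)\le0.022\,t$ for all $w\le t$. By (12),
$$0<c\le1.01,\qquad|\partial_tc|\le0.063/t .$$

*– A weighted norm.* Let $\|f\|=\int_0^t|f(w)|\,e^{5\ell(w,t)}dw$. Exchanging the two integrations gives
$$\|\mathcal L_tf\|\le\sup|c|\int_0^t|f(w)|\,\frac{e^{5\ell(w,t)}-1}5\,dw\le0.202\,\|f\| .\tag{22}$$
In the same way, $\|(\partial_t\mathcal L_t)f\|\le0.013\,\|f\|/t$.

The weight grows at the rate $5H'\le0.11$. Consequently, if $\partial_tf=-\mathcal L_tf+G$, then almost everywhere
$$\frac d{dt}\frac{\|f\|}\mu\le\frac{|f(t,t)|+\|G\|}\mu-0.66\,\frac{\|f\|}\mu .\tag{23}$$

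Let $N=\|\psi\|/\mu$. By (20), the weight at $t=3$ is at most $e^{0.4}<1.5$, so $N(3)\le1.7$. Inequality (23) gives $N'\le1-0.66N$, and therefore $N\le1.7$ throughout.

*– A small remainder.* Let $\zeta=\lambda\psi-\mathcal L_t\psi$ and $Z=\|\zeta\|/\mu$. Equations (6) and (7) give
$$\partial_t\zeta=-\mathcal L_t\zeta+(\lambda'-\partial_t\mathcal L_t)\psi,\qquad\zeta(t,t)=\lambda\mu\,\big[1-b_+(g)\,y^2\big].$$
By (21), $|1-b_+y^2|\le\max(2s,1/(2t))\le12n/t$. Since $n\ge1/2$, (23) yields
$$Z'\le\frac{0.264\,n+1.7\,(0.022+0.013)}t-0.66\,Z\le\frac{0.384\,n}t-0.66\,Z .$$
It follows that $(tZ)'\le0.384\,n-0.326\,tZ$.

At $t=3$ we have $|c|\le1$, and the first inequality of (22) gives
$$Z(3)\le0.022\times1.7+0.1\times1.11<0.15 .$$
Hence $tZ\le1.2\,n$ throughout.

*– Persistence of (21).* Differentiating (7), we find
$$(y\mu)'=b_-(g)\,\mu+\int_0^t\left[\frac{\psi}{2(H(w)+t)^2}-b_-\mathcal L_t\psi\right]dw .\tag{24}$$
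We substitute $\mathcal L_t\psi=\lambda\psi-\zeta$ and use (7) and (11). The result is
$$ts'+\left(t\frac{\mu'}\mu+n\right)s=2n-R,\tag{25}$$
where
$$R=\frac{\lambda(1+s)}{2(1+\lambda)}+\frac t\mu\int_0^t\left[\frac\psi{2(H(w)+t)^2}+b_-\zeta\right]dw .$$
The preceding estimates give
$$|R|\le0.022+\frac{1.7}6+1.2\,n\le1.82\,n .$$

At a first failure of (21), one of three cases would occur.

- If $s=0$, then (25) gives $ts'\ge0.18\,n>0$.
- If $ts=6n$, then (25) gives $(ts)'\le3.82\,n-(0.978-1/6)\,6n<0$.
- If $y=0$, then (22) and (24) give $y'\ge5/6-1.7/18-0.202\times1.7>0$.

In each case the sign of the derivative excludes a first failure. Thus (21) persists, and the solution continues to infinity by A-1.

We have obtained $y<1$ everywhere. The inequality $H'>-1$ follows from (15) on $(0,t_1]$ and from $|H'|\le0.045$ afterwards. For $t\ge3$, we have $\int|\psi|\le N\mu\le1.7\,\mu$.

It remains to locate the maximum of $H$. The function $H$ decreases on $[0,t_1]$ and increases on $[1/2,\infty)$. On $[t_1,1/2]$, its logarithm varies by at most $0.14\times0.052/0.448<0.02$. On $[1,3]$, (13) and the bound $\psi\ge0.4\,\mu(w)$ are not needed beyond the sign of $y$, so we treat the turning interval directly. At a zero of $y$ in $[t_1,1/2]$, the factor $b_-(H(w)+t)$ must be positive for some $w$. If $H(t)\ge\varepsilon$ at such a zero, then $b_-(g)\ge0$, and (24) gives
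$$y'\ge\left(\frac1{2\times0.57^2}-0.123\times0.053\right)m>0 .$$
Thus $H$ has no local maximum of height at least $\varepsilon$ in this interval. Therefore $\max_{w\le t}H(w)\le\max(\varepsilon,H(t))$, which completes the demonstration of P6. ∎
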